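# Limits of the polar decomposition for approximating anisotropic kernel matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

For $n\asymp d^q$ isotropic Gaussian samples, an inner-product kernel matrix is approximated in operator norm by a polynomial of degree $\lfloor q\rfloor$ in the inner products, with coefficients depending on the radii of the samples. Kaushik, Romberg and Muthukumar ask whether this extends to anisotropic data, for which they obtain degree $\lfloor 4q/3\rfloor$. We show that no fixed number of radii suffices. When the coefficients are polynomials in $m$ real labels per sample and the covariance has $m+1$ separated groups of eigenvalues, the least possible degree is $\frac{4m+4}{4m+3}q+O(1)$. The lower bound allows the labels and coefficients to depend arbitrarily on the data. An explicit construction matches it to within one degree, and reaches degree $\lfloor q\rfloor$ for every covariance with about $q/2$ radii. Finally, we show that the whitened radius $\|\Sigma^{-1/2}x\|$ cannot improve the factor $4/3$ in any multivariate basis, whereas $\|\Sigma^{1/2}x\|$ removes it.

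## 1 Introduction

Kernel methods in high dimension are often analyzed by replacing the kernel matrix with a simpler one that is close in operator norm. For inner-product kernels and $n\asymp d$, an affine kernel plus a multiple of the identity is enough [2]. For $n\asymp d^q$ points on a sphere, a polynomial of degree $\lfloor q\rfloor$ is enough [3]. For Gaussian data with covariance $\Sigma$ and $n\asymp(\operatorname{tr}\Sigma)^q$, Kaushik, Romberg and Muthukumar [1] obtain degree $\lfloor4q/3\rfloor$, improving the bound $\lfloor 2q\rfloor$ of [4].

They also show that the factor $4/3$ disappears for $\Sigma=I$ if the coefficients may depend on the radii $\|x_a\|$ [1, Proposition 1]. They ask whether this polar decomposition works for anisotropic data, suggest the radius $\|\Sigma^{-1/2}x\|$, and leave the choice of basis open.

We determine how far this idea can go. Each additional radius helps, but by less than the previous one. With $0,1,2,3,\dots$ optimally chosen radii, the limiting ratio of the degree to $q$ is

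$$\frac43,\quad\frac87,\quad\frac{12}{11},\quad\frac{16}{15},\quad\dots$$

**Contributions:**

**(1)** Theorem 1 bounds from below the error of every polynomial in the inner product whose coefficients are bounded-degree polynomials in $m$ labels per sample. The labels need not be norms and may be chosen after seeing the data.

**(2)** Theorem 2 gives an explicit approximation with the radii $x^\top\Sigma x,\dots,x^\top\Sigma^{2m-1}x$, for every covariance. Its error matches the lower bound up to logarithms for an infinite sequence of degrees.

**(3)** Together, the theorems determine the optimal degree to within one, and exactly when the fractional part of $\frac{4m+4}{4m+3}q$ is at least $1/2$. They also show that the number of radii needed for degree $\lfloor q\rfloor$ grows linearly in $q$.

**(4)** For multivariate bases, such as ellipsoidal harmonics, the whitened radius does not improve the factor $4/3$. The single radius $\|\Sigma^{1/2}x\|$ gives degree $\lfloor q\rfloor$.

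**Partial progress:** At the remaining degrees, the two error bounds differ by a factor smaller than $(\operatorname{tr}\Sigma)^{1/2}$, and we do not determine the exact exponent. Our lower bounds concern approximation of the matrix, and make no claim about the risk of kernel regression.

### 1.1 Related work

**Kernel matrix approximation.** The closest work is [1], whose Corollary 2 gives a lower bound for one family of candidates, the univariate Hermite polynomials. Pandit, Wang and Zhu [5] treat $q=2$. Gegenbauer expansions with norm-dependent coefficients also appear in [6]. We know of no earlier lower bound for approximators with radial coefficients.

**Spectra under anisotropy.** Eigenvalues, approximate eigenfunctions and regression risk for anisotropic Gaussian data are studied in [7, 8, 9]. These works relate the kernel to multivariate Hermite polynomials. Our question is what can be achieved by polynomials in the single variable $\langle x,y\rangle$.

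**Tools.** Mehler's formula is the classical way to diagonalize the Gaussian kernel under a Gaussian measure [10]. The normalization we use is the one that arises in entropic transport between Gaussians [11]. The norm bound in Lemma 2(a) follows the decoupling and correlation-matrix strategy of [1]. The rescaling in Lemma 6 comes from Forster [12] and Tyler [13].

### 1.2 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $\odot$ for the entrywise product, and $[t^j]$ for extraction of a coefficient. The relations $\lesssim_{\log}$ and $\gtrsim_{\log}$ allow a power of $\log n$. Between random quantities, inequalities hold with probability tending to one. Constants may depend on all fixed parameters, but not on $n$ or $d$.

We repeatedly use hypercontractivity on Gaussian space and on the sphere: all $L^p$ norms, $1\le p<\infty$, of a polynomial of bounded degree are comparable. In particular, the maximum of $n^2$ copies of such a polynomial is $\lesssim_{\log}$ its $L^2$ norm, both in mean square and with high probability (see [1, Lemma 6]).

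## 2 Main result

Let $x_1,\dots,x_n$ be i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $0<\lambda_i\le\lambda_1=1$. Put $\tau_k=\operatorname{tr}\Sigma^k$ and $\tau=\tau_1$. We let $\tau\to\infty$ with $n\asymp\tau^q$ for a fixed $q>0$. The kernel matrix is

$$K_{ab}=f(\langle x_a,x_b\rangle/\tau),$$

where $f$ is fixed, smooth near $0$ and Lipschitz near $1$. Write $f_i=f^{(i)}(0)$.

Let $\mathcal A(m,D,M)$ be the set of matrices $\bar K$ for which there are *labels* $s_1,\dots,s_n\in\mathbb R^m$ and polynomials $\alpha_0,\dots,\alpha_D$ on $\mathbb R^m\times\mathbb R^m$, of degree at most $M$, such that

$$\bar K_{ab}=\sum_{j=0}^D\alpha_j(s_a,s_b)\langle x_a,x_b\rangle^j\qquad(a\ne b).$$

The labels, the polynomials and the diagonal are otherwise unrestricted. The approximator of [1, Proposition 1] has this form with $m=1$ and $D=\lfloor q\rfloor$. Some bound on $M$ is necessary, since otherwise $\alpha_0$ could interpolate $K$.

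We measure anisotropy by the following condition.

**Condition $(\mathrm A_k)$.** For some fixed $c>0$, there are $k$ intervals in $[c,1]$, at mutual distance at least $c$, each containing at least $c\tau$ eigenvalues of $\Sigma$.

Equally spaced eigenvalues in $[1/2,1]$ satisfy $(\mathrm A_k)$ for every $k$. Throughout, $\ell\ge1$ is a fixed integer and $N=\lfloor\ell/2\rfloor$.

**Theorem 1 (Lower bound).** *Assume $(\mathrm A_{m+1})$ and $f_\ell\neq0$. For every fixed $M$,*

$$\inf_{\bar K\in\mathcal A(m,\ell-1,M)}\|K-\bar K\|\ \gtrsim_{\log}\ \sqrt{\frac n{\tau^\ell}}+\frac n{\tau^\ell}\,\tau^{\frac{(N-m)_+}{2(m+1)}}.$$

The proof expands the error in kernels adapted to $\Sigma$. It shows that the terms of this expansion cannot cancel, and then that $m$ labels cannot make all their coefficients small.

### 2.1 An expansion adapted to the covariance

Write $x=\Sigma^{1/2}z$ and $y=\Sigma^{1/2}w$, and let $h_\beta$ be the orthonormal multivariate Hermite polynomials. Define the centered radii

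$$\xi_k(x)=x^\top\Sigma^{2k-1}x-\tau_{2k}=\sum_i\lambda_i^{2k}(z_i^2-1),\qquad k\ge1.$$

Let $\rho(t)=(\sqrt{1+4t^2}-1)/(2t)$, so that $\rho/(1-\rho^2)=t$. Define constants by

$$\tfrac12t\rho(t)=\sum_{k\ge1}c_kt^{2k},\qquad t\rho(t)+\tfrac12\log(1-\rho(t)^2)=\sum_{k\ge1}c_k't^{2k}.$$

Then $c_1=c_1'=1/2$. Up to sign, $2c_k$ is a Catalan number, so $c_k\ne0$ for all $k$. Set

$$\eta_k=c_k'\tau_{2k}+c_k\big(\xi_k(x)+\xi_k(y)\big),\qquad W(t)=\exp\Big(\sum_{k\ge1}\eta_kt^{2k}\Big)=\sum_kW_kt^k,$$

and define kernels $S_j(x,y)$ by

$$e^{t\langle x,y\rangle}=W(t)\sum_{j\ge0}S_jt^j.\tag{1}$$

Thus $S_j$ is a polynomial of degree $j$ in $\langle x,y\rangle$ with radial coefficients. These kernels take the place of the Gegenbauer polynomials, because they are all diagonal in one basis.

**Lemma 1.** *We have $S_j(x,y)=\sum_{|\beta|\le j}\sigma_{j,\beta}h_\beta(z)h_\beta(w)$, where $|\sigma_{j,\beta}|\lesssim\lambda^\beta\le1$.*

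*Proof.* In one dimension, Mehler's formula with $\rho=\rho(t)$ reads

$$e^{tzw}=(1-\rho^2)^{1/2}e^{t\rho(z^2+w^2)/2}\sum_k\rho^kh_k(z)h_k(w).$$

Apply it to coordinate $i$ with $t\lambda_i$ in place of $t$, and multiply over $i$. This gives (1) with $\sigma_{j,\beta}=[t^j]\prod_i\rho(t\lambda_i)^{\beta_i}$. The bound follows from $\rho(t)=t-t^3+\cdots$ and $\lambda_i\le1$. ∎

On the sample, $|\xi_k|\lesssim_{\log}\tau_{4k}^{1/2}\le\tau^{1/2}$. Entrywise multiplication by a monomial in the radii is multiplication on both sides by diagonal matrices. Up to logarithms, entrywise multiplication by $\eta_k$ therefore increases operator norms by at most $\tau$, and multiplication by $W_k$ by at most $\tau^{k/2}$. Note that $W_k=0$ for odd $k$.

Let $n'=\lfloor n/2\rfloor$. The *block* of an $n\times n$ matrix is its submatrix with rows $1,\dots,n'$ and columns $n'+1,\dots,2n'$. Let $\mathbf S_j$ have off-diagonal entries $S_j(x_a,x_b)$ and zero diagonal, and let $\mathbf S_j'$ be its block. Put

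$$\omega_j=n+\sqrt n\,\tau^{j/2}.$$

**Lemma 2.** *For fixed $i$ and $j$:*

*(a) $\|\mathbf S_j\|\lesssim_{\log}\omega_j$.*

*(b) $\|\mathbf S'_j\|_*\lesssim_{\log}n^2\tau^j/\omega_j$.*

*(c) The matrix $\mathbf E_{ij}=\mathbf S_i'\odot\mathbf S_j'-\delta_{ij}\frac{\tau_2^j}{j!}\mathbf 1\mathbf 1^\top$ satisfies*

$$\|\mathbf E_{ij}\|\lesssim_{\log}n\tau^{\min(i,j)-\delta_{ij}/2}+\sqrt n\,\tau^{(i+j)/2}.$$

The proof is in Appendix A. We will also use the Taylor polynomial

$$F(x,y)=\sum_{i\le2\ell}f_i\tau^{-i}\frac{\langle x,y\rangle^i}{i!}.$$

Since $|\langle x_a,x_b\rangle|\lesssim_{\log}\tau^{1/2}$ for $a\neq b$, replacing the off-diagonal entries of $K$ by those of $F$ costs

$$O_{\log}(n\tau^{-\ell-1/2})\tag{2}$$

in operator norm. This is negligible in every bound below.

### 2.2 Proof of the lower bound

The first ingredient, proved in Appendix B, rules out cancellation even when the coefficients depend on the data.

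**Lemma 3 (No cancellation).** *Assume $\tau_2\gtrsim\tau$, and fix $R$. With probability tending to one, the following holds simultaneously for all $n'\times n'$ matrices $L_0,\dots,L_{2\ell}$ of rank at most $R$. There are sets $I$ of rows and $J$ of columns, with $|I|,|J|\gtrsim n$, such that*

$$\max_j\ \omega_j\max_{a\in I,\,b\in J}|L_j(a,b)|\ \lesssim_{\log}\ \Big\|\sum_jL_j\odot\mathbf S_j'\Big\|.$$

The second ingredient, proved in Appendix C, is where the number of labels enters. Let $\mathcal L$ be the space of real Laurent polynomials in $u$ with exponents in $[-N,N]$, and let $[\,\cdot\,]_{\le N}$ discard powers above $u^N$. For $\xi\in\mathbb R^{2N}$, put $\Phi_\xi(u)=\sum_{k=1}^{2N}c_k\xi_ku^k$.

Given a polynomial map $P:\mathbb R^m\to\mathcal L$ of degree at most $M$ and a number $B\ge1$, let $E(P,B)$ be the set of $\xi$ for which some $s\in\mathbb R^m$ makes

$$A=\big[P(s)e^{\Phi_\xi}\big]_{\le N}\quad\text{satisfy}\quad|A_0|\ge1,\qquad\max_k|A_k|\le B.\tag{3}$$

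**Lemma 4 (Small-ball estimate).** *Assume $(\mathrm A_{m+1})$ and $N>m$. Uniformly in $P$ and $B$,*

$$\mathbb P\big\{(\xi_1(x),\dots,\xi_{2N}(x))\in E(P,B)\big\}\lesssim B^{\frac{m+1}{N-m}}\tau^{-1/2}.$$

*Proof of Theorem 1.* Let $\bar K\in\mathcal A(m,\ell-1,M)$, and let $H$ be the block of $(F(x_a,x_b))_{a,b}-\bar K$. By (2), it suffices to bound $\|H\|$ from below.

**Expanding the error.** We have $H_{ab}=\sum_{i\le2\ell}\gamma_i(s_a,s_b)\langle x_a,x_b\rangle^i/i!$. Each $\gamma_i$ is a polynomial of degree at most $M$, and $\gamma_i=f_i\tau^{-i}$ for $i\ge\ell$. By (1),

$$H=\sum_{j\le2\ell}L_j\odot\mathbf S_j',\qquad L_j(a,b)=\sum_{i=j}^{2\ell}\gamma_i(s_a,s_b)W_{i-j}(x_a,x_b).$$

Each $L_j$ is a polynomial of bounded degree in boundedly many row and column variables, so it has bounded rank. Also $\tau_2\gtrsim\tau$ by $(\mathrm A_{m+1})$. Let $I,J$ be given by Lemma 3.

**The coefficient of degree $\ell$.** Uniformly in $a$ and $b$,

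$$L_\ell(a,b)=f_\ell\tau^{-\ell}+O_{\log}(\tau^{-\ell-1}).\tag{4}$$

Hence $\|H\|\gtrsim_{\log}\omega_\ell\tau^{-\ell}$. This gives the first term of the bound, and the entire bound when $N\le m$.

**The other coefficients.** Suppose that $N>m$, and fix $b\in J$. For $a\in I$, define

$$A^{(a)}(u)=\frac{2\tau^\ell}{f_\ell}\sum_{k=-N}^NL_{\ell-2k}(a,b)\,u^k.$$

The formula for $L_j$, with $u=t^2$, gives $A^{(a)}=[P(s_a)e^{\Phi_{\xi(x_a)}}]_{\le N}$, where

$$P(s)=\frac{2\tau^\ell}{f_\ell}\bigg[\sum_{k=-N}^N\gamma_{\ell-2k}(s,s_b)u^k\cdot\exp\Big(\sum_{k\ge1}\big(c_k'\tau_{2k}+c_k\xi_k(x_b)\big)u^k\Big)\bigg]_{\le N}.$$

The map $P$ does not depend on $a$. By (4), $|A_0^{(a)}|\ge1$. By Lemma 3 and $\omega_j\ge n$, the largest absolute coefficient $B$ of the $A^{(a)}$, $a\in I$, satisfies $B\lesssim_{\log}\tau^\ell\|H\|/n$.

A positive fraction of the vectors $\xi(x_a)$ therefore lies in $E(P,B)$. As $P$ and $B$ vary, these sets form one semialgebraic family, which has finite VC dimension (Lemma 7). Their empirical frequencies thus approach their probabilities uniformly. So the probability in Lemma 4 is bounded below by a positive constant, although $P$ and $B$ depend on the sample. That lemma yields $B\gtrsim\tau^{(N-m)/(2m+2)}$, which proves the theorem. ∎

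### 2.3 Upper bound

**Theorem 2 (Approximation with $m$ radii).** *For every $\Sigma$, there is $\bar K\in\mathcal A(m,\ell-1,\ell)$, with labels $(\xi_1(x_a),\dots,\xi_m(x_a))$ and deterministic polynomials $\alpha_j$, such that*

$$\|K-\bar K\|\ \lesssim_{\log}\ \sqrt{\frac n{\tau^\ell}}+\frac n{\tau^\ell}\,\tau_{4m+4}^{\frac12\lfloor\frac N{m+1}\rfloor}.$$

*At an additional cost $O_{\log}(\tau^{-1/2})$, the diagonal of $\bar K$ can be given by the same polynomial plus the constant $f(1)-\sum_{j<\ell}f_j/j!$.*

Since $\tau_{4m+4}\le\tau$, Theorems 1 and 2 agree up to logarithms whenever $m+1$ divides $N+1$, and whenever $N\le m$.

*Proof.* Factor $W=W^\flat W^\sharp$, where

$$W^\sharp(t)=\exp\Big(\sum_{k>m}c_k\big(\xi_k(x)+\xi_k(y)\big)t^{2k}\Big).$$

Then $W^\flat$ involves only the first $m$ radii. Define

$$Z_j=[t^j]\frac{e^{t\langle x,y\rangle}}{W^\flat(t)}=\sum_{i\le j}W^\sharp_{j-i}S_i,\qquad b_j=\sum_{i=j}^{2\ell}f_i\tau^{-i}W^\flat_{i-j}.$$

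We have $F=\sum_{j\le2\ell}b_jZ_j$. Take the off-diagonal entries of $\bar K$ from $\sum_{j<\ell}b_jZ_j$, and its diagonal from $K$. This matrix lies in the stated class.

Up to logarithms, entrywise multiplication by $b_j$ multiplies operator norms by at most $\tau^{-j}$. Each term of $Z_j$ is a constant times $S_i$ times a product of $e$ radii of index greater than $m$, where $i+(2m+2)e\le j$. By Lemma 2(a), the corresponding off-diagonal matrix in $b_jZ_j$ has norm

$$\lesssim_{\log}\tau^{-j}\tau_{4m+4}^{e/2}\big(n+\sqrt n\,\tau^{i/2}\big)\le n\tau^{-j}\tau_{4m+4}^{\frac12\lfloor\frac j{2m+2}\rfloor}+\sqrt n\,\tau^{-j/2}.\tag{5}$$

The right side decreases with $j$. Summing over $\ell\le j\le2\ell$ and adding (2) proves the bound.

On the diagonal, $\|x_a\|^2/\tau=1+O_{\log}(\tau^{-1/2})$. It follows that $b_jZ_j=f_j/j!+O_{\log}(\tau^{-1/2})$ there, and that $K_{aa}=f(1)+O_{\log}(\tau^{-1/2})$. This gives the last assertion. ∎

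## 3 Applications of Theorem 1

Say that degree $D$ *suffices with $m$ labels* if, for some fixed $M$, the distance from $K$ to $\mathcal A(m,D,M)$ tends to zero in probability. In this section we assume that $f_j\neq0$ for all $j\ge1$, as for $f=\exp$.

### 3.1 The optimal degree

**Corollary 1.** *Assume $(\mathrm A_{m+1})$, and put $\kappa=\frac{4m+4}{4m+3}$. The least degree $D_m(q)$ that suffices with $m$ labels satisfies*

$$\big\lfloor\kappa q-\tfrac12\big\rfloor\le D_m(q)\le\lfloor\kappa q\rfloor.$$

*At any degree below the left side, the error is $\gtrsim_{\log}\tau^{1/(8m+8)}$.*

*Proof.* Take $\ell=\lfloor\kappa q\rfloor+1$ in Theorem 2. The two exponents of $\tau$ are at most $(q-\ell)/2$ and $q-\ell/\kappa$, and both are negative.

For the lower bound, take $\ell=\lfloor\kappa q-\frac12\rfloor$, which we may assume is positive. Since $N\ge(\ell-1)/2$, the exponent of the second term in Theorem 1 is at least

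$$q-\frac\ell\kappa-\frac{2m+1}{4m+4}\ge\frac1{2\kappa}-\frac{2m+1}{4m+4}=\frac1{8m+8}.\qquad∎$$

### 3.2 The number of radii

**Corollary 2.** *Let $q\ge1$, $\ell=\lfloor q\rfloor+1$ and $N=\lfloor\ell/2\rfloor$. Let $m^*$ be the least number of labels with which degree $\lfloor q\rfloor$ suffices. Then $m^*\le N$ for every $\Sigma$. If $(\mathrm A_k)$ holds for every $k$, then*

$$m^*>\frac q6-\frac34,$$

*and $m^*=N$ whenever $q>\ell-\frac1{2N}$.*

*Proof.* The upper bound is Theorem 2 with $m=N$. By Corollary 1, degree $\lfloor q\rfloor$ can suffice only if $\kappa q-\frac12<q+1$, which rearranges to $m>q/6-3/4$. For $m=N-1$, Theorem 1 gives an error $\gtrsim_{\log}\tau^{q-\ell+1/(2N)}$. ∎

For example, let half the eigenvalues equal $1$ and half equal $1/2$, and let $n\asymp d^{3.9}$. Every cubic approximation with one label has error $\gtrsim_{\log}d^{0.15}$. Two labels give error $\lesssim_{\log}d^{-0.05}$.

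The number $m+1$ in the hypothesis of Theorem 1 cannot be reduced. If $\Sigma$ has at most $m$ distinct eigenvalues, then every $\xi_k$ is a linear combination of $\xi_1,\dots,\xi_m$. In that case $m$ labels give degree $\lfloor q\rfloor$ for every $q$.

## 4 Multivariate bases

One might hope to avoid Theorem 1 by using general polynomials in $x$ and $y$, such as ellipsoidal harmonics, in place of polynomials in $\langle x,y\rangle$. The outcome then depends on the choice of radius.

In this section, $\bar K_{ab}=\bar k(x_a,x_b)$ for $a\ne b$, and the diagonal is free. The measurable kernel $\bar k$ is deterministic, and may depend on $n$, $\Sigma$ and $f$. Some such restriction is needed, since a multivariate polynomial fitted to the data could interpolate $K$.

**Proposition 1 (The whitened radius).** *Assume $(\mathrm A_2)$, $\ell\ge2$, $f_\ell\ne0$ and $q>\ell-N/2$. Suppose that, for every $r$ and $y$, the function $v\mapsto\bar k(r\Sigma^{1/2}v,y)$ is a polynomial of degree less than $\ell$ on the unit sphere. Then*

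$$\|K-\bar K\|\gtrsim n\tau^{-\ell+N/2}.$$

The proof is in Appendix D. No basis is specified, and the dependence on $r=\|\Sigma^{-1/2}x\|$ is arbitrary. Nevertheless, the bound has the same exponent as the second term of Theorem 1 with no labels. The calculation in Corollary 1 shows that the degree is still at least $4q/3-O(1)$ when all $f_j$ are nonzero.

**Proposition 2 (A radius that works).** *For every $\Sigma$, there is a kernel $\bar k$ of degree less than $\ell$ in each of $x$ and $y$, with coefficients that are polynomials in $\|\Sigma^{1/2}x\|^2$ and $\|\Sigma^{1/2}y\|^2$, such that*

$$\|K-\bar K\|\lesssim_{\log}\sqrt{n\tau^{-\ell}}+n\tau^{-\ell}.$$

*In particular, degree $\lfloor q\rfloor$ is enough.*

*Proof.* Use $F=\sum_jb_jZ_j$ with $m=1$. The coefficients $b_j$ depend only on the stated radii. Each term of $Z_j$ is a constant times $S_i$ times $e$ quadratic forms, with $i+4e\le j$. It has degree at most $i+2e$ in each variable.

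Keep the terms with $i+2e<\ell$. Every discarded term has $j-e/2\ge\ell$ and $j-e/2-i/2\ge\ell/2$. The first bound in (5), together with (2), completes the proof. ∎

## Appendix A. Auxiliary lemmas

**Lemma 5 (Rudelson's inequality [14]).** *For i.i.d. vectors $v_1,\dots,v_n$ in a Euclidean space of any dimension,*

$$\mathbb E\Big\|\sum_av_av_a^\top\Big\|\lesssim n\|\mathbb Ev_1v_1^\top\|+\log n\cdot\mathbb E\max_a\|v_a\|^2.$$

The ambient dimension does not appear because, after symmetrization, the vectors span at most $n$ dimensions.

**Lemma 6 (Rescaling).** *Given nonzero $v_1,\dots,v_n\in\mathbb R^R$, there are a set $I_0$ with $|I_0|\ge c_Rn$ and weights $p_a>0$ such that every linear functional $\varphi$ satisfies*

$$\max_{a\in I_0}\varphi(v_a/p_a)^2\le\frac R{|I_0|}\sum_{a\in I_0}\varphi(v_a/p_a)^2.$$

*Proof.* If a proper subspace contains at least $n/(2R)$ of the vectors, pass to it and use induction on $R$. Otherwise take all indices, and minimize $n^{-1}\sum_a\log(v_a^\top Qv_a)$ over $Q\succ0$ with $\det Q=1$.

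Let $\mu$ be the largest eigenvalue of $Q$, so that the smallest is at least $\mu^{-(R-1)}$. By compactness, there is $\delta>0$ such that every unit vector has inner product of magnitude at least $\delta$ with a fraction at least $1-1/(2R)$ of the $v_a$. The objective is therefore at least $\frac12\log\mu-C$, where $C$ depends on the vectors. Hence a minimizer exists.

With $p_a^2=v_a^\top Qv_a$, stationarity gives $n^{-1}\sum_av_av_a^\top/p_a^2=Q^{-1}/R$. Cauchy–Schwarz gives $\varphi(v_a/p_a)^2\le\varphi^\top Q^{-1}\varphi$, which is the claim. ∎

**Lemma 7 (Semialgebraic families [15, Chapters 2, 3 and 5–7]).**

*(a) The projection of a semialgebraic set is semialgebraic and admits a semialgebraic section.*

*(b) A semialgebraic family of sets has finite VC dimension.*

*(c) Almost every point of the domain of a semialgebraic function on $\mathbb R^k$ has a neighborhood on which the function is defined and $C^1$.*

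*(d) In a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals, with the function continuous and monotone on each interval.*

*Proof of Lemma 2.* By Lemma 1, $\sum_\beta|\sigma_{j,\beta}|\lesssim\tau^j$ and $\mathbb ES_j^2\lesssim\tau^j$.

**(a)** If $\Pi$ projects onto a uniformly random set of coordinates, then $\mathbf S_j=4\,\mathbb E_\Pi[\Pi\mathbf S_j(I-\Pi)]$. It thus suffices to bound $\tilde{\mathbf S}=(S_j(x_a,y_b))_{a,b}$, where $(y_b)$ is an independent sample. Lemma 5, applied to its columns conditionally on $(x_a)$, gives

$$\mathbb E\|\tilde{\mathbf S}\|^2\lesssim_{\log}n\,\mathbb E\|G\|+n\tau^j.$$

Here $G$ is the Gram matrix of the vectors $(\sigma_{j,\beta}h_\beta(z_a))_\beta$. These vectors have second-moment matrix $\operatorname{diag}(\sigma_{j,\beta}^2)$, of bounded norm, and mean squared length $O(\tau^j)$. Lemma 5 and hypercontractivity give $\mathbb E\|G\|\lesssim_{\log}n+\tau^j$. Now apply Markov's inequality.

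**(b)** The rank-one expansion in Lemma 1 gives $\mathbb E\|\mathbf S_j'\|_*\lesssim n\tau^j$. Also $\mathbb E\|\mathbf S'_j\|_*\le\sqrt n\,\mathbb E\|\mathbf S_j'\|_F\lesssim n^{3/2}\tau^{j/2}$. The smaller bound is of order $n^2\tau^j/\omega_j$.

**(c)** Put $S(t)=\sum_jS_jt^j$. By (1),

$$S(t)S(t')=S(t+t')\exp\Big(\sum_k\eta_k\big((t+t')^{2k}-t^{2k}-t'^{2k}\big)\Big).$$

Every term in the exponent is divisible by $tt'$. Hence $S_iS_j$ is a bounded linear combination of terms $\eta_{k_1}\cdots\eta_{k_e}S_k$ with $e\le\min(i,j)$ and $2e+k\le i+j$. By (a), each has matrix norm $\lesssim_{\log}n\tau^e+\sqrt n\,\tau^{(i+j)/2}$.

When $i=j$, the only term with $e=j$ is $(2\eta_1)^j/j!$. Since $2\eta_1=\tau_2+\xi_1(x)+\xi_1(y)$, its entries differ from $\tau_2^j/j!$ by $O_{\log}(\tau^{j-1/2})$. This proves (c). ∎

## Appendix B. Proof of Lemma 3

We work on the event that the bounds of Lemma 2 hold for all required indices. The rest of the argument is deterministic. Put $H=\sum_jL_j\odot\mathbf S_j'$.

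**Making the coefficients flat.** Choose a basis of the span of $\mathbf 1$ and all columns of all the $L_j$. Its size $R'$ is bounded. Let $v_a\neq0$ list the $a$-th entries of the basis vectors. Every column of every $L_j$ is then a linear functional of $v_a$. Obtain $I_0$ and $p_a$ from Lemma 6.

Let $I$ consist of the $\lfloor|I_0|/(2R')\rfloor$ indices in $I_0$ with the smallest weights. Put $I'=I_0\setminus I$ and $p_*=\min_{I'}p_a$. Every linear functional satisfies

$$\sum_{a\in I'}\varphi(v_a/p_a)^2\ge\frac{|I_0|}{2R'}\max_{a\in I_0}\varphi(v_a/p_a)^2.\tag{6}$$

The same construction for columns gives $J_0$, $J$, $J'$, $p_b'$ and $p_*'$. Define

$$\tilde L_j(a,b)=\frac{p_*}{p_a}\frac{p_*'}{p_b'}L_j(a,b),\qquad\mu_j=\max_{I_0\times J_0}|\tilde L_j|.$$

Let $\Lambda_j$ equal $\tilde L_j$ on $I'\times J'$ and zero elsewhere. We have three facts:

- On $I\times J$, the scaling factors are at least one, so $|L_j|\le\mu_j$ there.
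- On $I'\times J'$, they are at most one, so $\tilde H=\sum_j\Lambda_j\odot\mathbf S_j'$ satisfies $\|\tilde H\|\le\|H\|$.
- Applying (6) in both variables gives $\|\Lambda_j\|_F^2\gtrsim n^2\mu_j^2$.

It remains to show that $X_j:=\omega_j\mu_j\lesssim_{\log}\|H\|$.

**Testing against each term.** By the definition of $\mathbf E_{ij}$,

$$\frac{\tau_2^j}{j!}\|\Lambda_j\|_F^2=\langle\tilde H,\Lambda_j\odot\mathbf S_j'\rangle-\sum_i\langle\Lambda_i\odot\Lambda_j,\mathbf E_{ij}\rangle.$$

Choose a basis of maximal volume among the rows of $\Lambda_j$. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Hence $\|\Lambda_j\odot\mathbf S_j'\|_*\le R\mu_j\|\mathbf S_j'\|_*$. Also $\Lambda_i\odot\Lambda_j$ has rank at most $R^2$, so its nuclear norm is at most $Rn\mu_i\mu_j$.

Trace duality, Lemma 2 and $\tau_2\gtrsim\tau$ now give

$$X_j\lesssim_{\log}\|H\|+\sum_ie_{ij}X_i,\qquad e_{ij}=\frac{\omega_j}{\omega_i}\Big(\tau^{\min(i,j)-j-\delta_{ij}/2}+n^{-1/2}\tau^{(i-j)/2}\Big).$$

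**Solving the system.** If $i>j$, then $\omega_i\ge\max(\omega_j,\sqrt n\,\tau^{i/2})$, so $e_{ij}\le3$. If $i\le j$, then $\omega_j/\omega_i\le\tau^{(j-i)/2}$, so $e_{ij}\le\tau^{-1/2}+n^{-1/2}$. Downward induction on $j$ yields

$$\max_jX_j\lesssim_{\log}\|H\|+(\tau^{-1/2}+n^{-1/2})\max_jX_j.$$

The last term can be absorbed into the left side. ∎

## Appendix C. Proof of Lemma 4

Among any $m+1$ directions, some combination leaves $m$ labels unchanged. We show that $A$ must vary quickly in such a direction, and that it can do so only on a small set.

**Choosing $m+1$ directions.** From each interval in $(\mathrm A_{m+1})$, choose a group $G_g$ of $\nu=\lceil c\tau\rceil$ coordinates. Condition on the directions $z_{G_g}/\|z_{G_g}\|$ and on all coordinates outside the groups. The variables $\theta_g=\|z_{G_g}\|^2/\sqrt\nu$ remain independent, and their densities are bounded by an absolute constant. Moreover,

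$$\Phi_{\xi(x)}=\Phi^0+\sqrt\nu\sum_{g=1}^{m+1}\theta_g\psi_g,\qquad\psi_g(u)=\sum_{k=1}^{2N}c_ku^k\int\lambda^{2k}\,d\pi_g(\lambda).$$

Here $\Phi^0$ is fixed, and $\pi_g$ is the probability measure giving weight $z_i^2/\|z_{G_g}\|^2$ to $\lambda_i$, for $i\in G_g$.

The determinant of $(\int\lambda^{2k}d\pi_g)_{g,k\le m+1}$ is an average of Vandermonde determinants of one sign. Since the intervals are separated from each other and from zero, it is bounded away from zero. Consequently, for every unit vector $v\in\mathbb R^{m+1}$, the polynomial $\psi=\sum_gv_g\psi_g$ has bounded coefficients, and one of the coefficients of $u,\dots,u^{m+1}$ is bounded away from zero.

For $0<\varepsilon\le1$, define the norm $|A|_\varepsilon=\sum_k|A_k|\varepsilon^k$. We have shown that

$$|\psi|_\varepsilon\gtrsim\varepsilon^{m+1}.\tag{7}$$

For Laurent polynomials with exponents in a fixed bounded range, we also have

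$$|AA'|_\varepsilon\gtrsim|A|_\varepsilon|A'|_\varepsilon,\tag{8}$$

with a constant independent of $\varepsilon$. To see this, rescale $u$ to reduce to $\varepsilon=1$, and use compactness of the unit spheres.

**Bounding the average variation.** Let $\Theta$ be the set of $\theta$ for which $\xi(x)\in E(P,B)$. By Lemma 7(a), we can choose a witness $s(\theta)$ for (3) that is jointly semialgebraic in $\theta$, $B$ and the coefficients of $P$, $\Phi^0$ and $\sqrt\nu\,\psi_g$. Let $A(\theta)$ be the resulting Laurent polynomial, and put $\hat A=A/|A|_\varepsilon$. Note that $|A|_\varepsilon\ge|A_0|\ge1$.

The functions $\varepsilon^k\hat A_k(\theta)$ are bounded by one and belong to a fixed semialgebraic family. By Lemma 7(d), the integral of the absolute derivative of each along any coordinate line in $\Theta$ is uniformly bounded. Since the $\theta_g$ are independent with bounded densities,

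$$\mathbb E\Big[\mathbf 1_\Theta\sum_g|\partial_g\hat A|_\varepsilon\Big]\lesssim1.\tag{9}$$

**Bounding the variation from below.** At almost every $\theta\in\Theta$, both $s$ and $|A|_\varepsilon$ are differentiable, by Lemma 7(c). The derivative of $s$ maps $\mathbb R^{m+1}$ to $\mathbb R^m$, so it annihilates some unit vector $v$. Let $\psi=\sum_gv_g\psi_g$ and $\chi=\partial_v\log|A|_\varepsilon$. Differentiating (3) gives

$$\partial_v\hat A=\big[\hat A\,(\sqrt\nu\,\psi-\chi)\big]_{\le N}.$$

Because $\psi$ has no constant term, $|\sqrt\nu\,\psi-\chi|_\varepsilon\ge\sqrt\nu\,|\psi|_\varepsilon$. By (8), the product before truncation has norm $\gtrsim\sqrt\nu\,|\psi|_\varepsilon$.

Truncation removes only the terms $\sqrt\nu\,\hat A_i\psi_ku^{i+k}$ with $i+k>N$. They are of two kinds:

- If $k\le m+1$, then $i\ge N-m$. Since $|\hat A_i|\le B$, these terms have total norm $\lesssim B\varepsilon^{N-m}\sqrt\nu\,|\psi|_\varepsilon$.
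- If $k\ge m+2$, their total norm is $\lesssim\sqrt\nu\,\varepsilon^{m+2}$. By (7), this is $\lesssim\varepsilon\sqrt\nu\,|\psi|_\varepsilon$.

Take $\varepsilon=c_0B^{-1/(N-m)}$ with a sufficiently small constant $c_0$. The removed terms then account for at most half of the lower bound. Thus, almost everywhere on $\Theta$,

$$\sum_g|\partial_g\hat A|_\varepsilon\ge|\partial_v\hat A|_\varepsilon\gtrsim\sqrt\nu\,\varepsilon^{m+1}.$$

Comparison with (9) gives $\mathbb P(\Theta)\lesssim\tau^{-1/2}B^{(m+1)/(N-m)}$. The constant is uniform in the conditioning, so the lemma follows. ∎

## Appendix D. Proof of Proposition 1

Write $\ell=2N+\epsilon$ with $\epsilon\in\{0,1\}$, and put $\Delta=\tau^{-\ell+N/2}$. Let $\langle\cdot,\cdot\rangle_r$ be the $L^2$ inner product for the uniform probability measure on $\{\|z\|=r\}$, where $r^2\in[d/2,2d]$. On homogeneous polynomials of a fixed degree, it equals the Gaussian inner product times a positive factor of order one.

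**A harmonic test function.** Form $\asymp\tau$ disjoint pairs of coordinates $(i,i')$, with $\lambda_i$ in the upper interval of $(\mathrm A_2)$ and $\lambda_{i'}$ in the lower one. Do not use coordinate $1$. Put $\zeta_i=z_i+\mathrm i z_{i'}$ and

$$Y(z)=z_1^\epsilon\operatorname{Re}\Big(\sum_i\zeta_i^2\Big)^N.$$

This polynomial is harmonic and homogeneous of degree $\ell$. On each sphere it is therefore orthogonal to all polynomials of lower degree. By hypercontractivity, $\|Y\|_r\lesssim\tau^{N/2}$.

Let $Q=z^\top\Sigma^2z$. In the coordinates $\zeta_i,\bar\zeta_i$, the coefficient of $\bar\zeta_i^2$ in $Q$ is $\delta_i=(\lambda_i^2-\lambda_{i'}^2)/4\gtrsim1$. For harmonic $Y$ and homogeneous $p$ of the same degree, Gaussian integration by parts gives $\mathbb E[Yp]=Y(\partial)p$. Hence

$$\mathbb E[Yz_1^\epsilon Q^N]=4^N\sum_{|\beta|=N}\Big(\frac{N!}{\beta!}\Big)^2(2\beta)!\,\delta^\beta\ge\Big(\sum_i\delta_i\Big)^N\gtrsim\tau^N.\tag{10}$$

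**The kernel has a large harmonic component.** Put $\phi(y)=w_1^\epsilon$. Since $\lambda_1=1$,

$$\Psi(z):=\mathbb E_y[F(x,y)\phi(y)]=z_1^\epsilon\sum_{2k+\epsilon\le2\ell}f_{2k+\epsilon}\tau^{-2k-\epsilon}\frac{Q^k}{2^kk!}.$$

On the sphere, $Q=r^2\tau_2/d+Q^\circ$, where $Q^\circ$ is a traceless quadratic form of $L^2$ norm $O(\tau^{1/2})$. Only the powers $(Q^\circ)^i$ with $i\ge N$ correlate with $Y$. The terms with $k<N$ therefore contribute nothing to $\langle Y,\Psi\rangle_r$, and those with $k>N$ contribute $O(\Delta/\tau)\|Y\|_r$. By (10), the term $k=N$ dominates, and

$$|\langle Y,\Psi\rangle_r|\gtrsim\Delta\|Y\|_r.$$

**Passing to the sample.** Let $V(z)=\sum_bF(x,x_b)\phi(x_b)$, where $b$ runs over the columns of the block. The random variable $\langle Y,V\rangle_r$ has mean $n'\langle Y,\Psi\rangle_r$. Its variance is $O(n\tau^{-\ell}\|Y\|_r^2)$, by hypercontractivity and because $Y$ annihilates the Taylor terms of order below $\ell$.

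The ratio of the variance to the squared mean is $O(\tau^{\ell-N}/n)=o(1)$. By Chebyshev's and Markov's inequalities, with probability tending to one, all but $o(n)$ rows $a$ have a radius $r=\|z_a\|$ satisfying

$$|\langle Y,V\rangle_r|\gtrsim n\Delta\|Y\|_r.$$

Condition on these radii and on the column samples. Let $H$ be the block of $F-\bar k$, and let $\boldsymbol\phi=(\phi(x_b))_b$. The entries of $H\boldsymbol\phi$ are independent polynomials of bounded degree in the directions $z_a/\|z_a\|$. The contribution of $\bar k$ is orthogonal to $Y$, so all but $o(n)$ entries have conditional $L^2$ norm $\gtrsim n\Delta$.

By hypercontractivity and the Paley–Zygmund inequality, each of these entries exceeds half its $L^2$ norm with probability bounded below. Thus $\|H\boldsymbol\phi\|\gtrsim n^{3/2}\Delta$ with probability tending to one. Since $\|\boldsymbol\phi\|\asymp\sqrt n$, we obtain $\|H\|\gtrsim n\Delta$, and (2) completes the proof. ∎
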